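# The Price of Rounds in Parallel-Block Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Parallel-Block Construction* problem, a builder selects transactions and schedules them on $p$ cores within a runtime budget $B$. Conflicting transactions may not overlap, and the goal is to maximize reward. A simple way to run the cores is in *rounds*: each core starts at most one transaction, and all wait for the slowest. Karmegam, Popa, Kiffer and Fernández Anta showed that rounds keep at least $2/3$ of the optimal reward on two cores with execution times 1 and 2. We ask how much they keep for any number of cores and any finite set $\Lambda$ of execution times.

We prove that, as $B\to\infty$, the worst-case fraction tends to exactly $1/\Phi_p(\Lambda)$, where
$$\Phi_p(\Lambda)=\max\Big\{\,m-\sum_{i=1}^{m-1}\frac{h_i}{h_{i+1}} \;:\; h_1<\dots<h_m \text{ in }\Lambda,\ m\le p\Big\}.$$
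The relative error is $O(\max\Lambda/B)$. For $\Lambda=\{1,2\}$, the guarantee $2/3$ holds for every $p$ and every $B$, and it is tight for $p\ge2$.

For $p=2$ and execution times in $\{1,2\}$, we then show how to recover the missing third. A deterministic polynomial-time algorithm earns at least the optimal reward using one extra unit of time, which yields a PTAS within the original budget. Solving this case exactly with unit or polynomially bounded integer rewards is polynomial-time equivalent to Exact Matching. Hence it takes randomized polynomial time, and arbitrary rewards admit a randomized FPTAS.

**2012 ACM Subject Classification** Theory of computation → Scheduling algorithms; Theory of computation → Approximation algorithms analysis

**Keywords and phrases** Parallel Execution, Scheduling with Conflicts, Synchronization, Exact Matching

## 1 Introduction

A block builder that uses several cores must keep conflicting transactions apart in time. The easiest way to do so is to synchronize the cores. The builder starts a group of mutually compatible transactions, one per core, and starts the next group when the whole group has finished. Such a schedule is a list of groups, each of which can be checked separately.

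When execution times are equal, synchronization loses nothing. When they differ, a core that finishes early must wait. The builder can respond by regrouping the transactions or by selecting different ones, so the loss in reward cannot be read off from the idle time of any one schedule. This paper determines that loss in the worst case.

### 1.1 Problem Overview

The Parallel-Block Construction (PBC) problem was introduced by Karmegam, Kiffer and Fernández Anta [7], and its complexity was studied by Karmegam, Popa, Kiffer and Fernández Anta [8]. For two cores and execution times in $\{1,2\}$, the latter paper restricts schedules to rounds and calls the result the *non-overlap variant*. It proves $OPT_{\rm non}\ge\frac23 OPT$ and derives a $(2/3-\delta)$-approximation.

In [8], this inequality is a step toward one algorithm. We study the ratio itself and call its worst-case value the *price of rounds*.

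> How does the price of rounds depend on the number of cores and on the execution times?

Keeping only the best core of an optimal schedule gives a ratio of $1/p$, so one might expect every additional core to make synchronization more costly. We show that, for long blocks, cores matter only through the number of *different* execution times that can run at once.

### 1.2 Related Work

**Parallel-block construction.** The closest result is the bound $2/3$ of [8, Theorem 19], proved by local changes to a two-core schedule. The same paper solves the two-core problem for equal execution times and proves it NP-complete for times in $\{1,3\}$. It leaves open the exact complexity for $\{1,2\}$ and whether $2/3$ is tight. Weighted selection of unit jobs under a conflict graph is also studied in [13].

**Scheduling with conflicts.** When every job must be scheduled, Even, Halldórsson, Kaplan and Ron [5] minimize the makespan in polynomial time on two machines with job sizes in $\{1,2\}$. The idea of matching halves of long jobs, used in Section 4.2, goes back to their work. Other pairs of job sizes make the makespan problem NP-hard [1].

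**Batching.** Partitioning all jobs into rounds of minimum total length is known as max-coloring [11], or as batch scheduling with compatibilities [6]. Those works compute or approximate a best partition. We compare rounds with unsynchronized execution when a budget forces a selection, and we know of no earlier formula for this ratio.

**Exact and budgeted matching.** Exact Matching was posed by Papadimitriou and Yannakakis [10]. Its randomized algorithm [9] made it a standard test case for derandomization. See [4] for another problem equivalent to it. Yuster [12] solves it deterministically up to one missing edge, and Theorem 16 is an analogue of that result for schedules. We twice use the technique of Berger, Bonifaci, Grandoni and Schäfer [2], who patch two solutions together with the gasoline lemma.

| Block length | $p$ | Tx lengths | Result | Reference |
|---|---|---|---|---|
| $B\to\infty$ | Arbitrary | Any finite $\Lambda$ | Price of rounds tends to $1/\Phi_p(\Lambda)$ | Corollary 8 |
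| Arbitrary | $\ge2$ | $\{1,2\}$ | Rounds keep $2/3$, tight for even $B$ | Theorem 10 |
| Arbitrary | 2 | $\{1,2\}$ | Equivalent to Exact Matching (unit or unary rewards) | Theorems 11, 13 |
| Arbitrary | 2 | $\{1,2\}$ | Randomized FPTAS | Corollary 14 |
| Arbitrary | 2 | $\{1,2\}$ | Equivalent to Maximum-Weight Exact Matching (binary rewards) | Theorem 15 |
| Arbitrary | 2 | $\{1,2\}$ | Reward $OPT$ with makespan $B+1$; deterministic PTAS | Theorem 16, Corollary 17 |

**Table 1** Overview of the results.

### 1.3 Our Contributions

#### Arbitrary Cores and Execution Times

**An Exact Formula for Long Blocks.** For every $p$ and every finite $\Lambda$, the price of rounds tends to $1/\Phi_p(\Lambda)$ as $B$ grows. No divisibility between execution times is assumed. For example, the limit is $k/(2k-1)$ for $\Lambda=\{1,k\}$ and $p\ge2$. For $\Lambda=\{1,\dots,k\}$ and $p\ge k$, it is the reciprocal of the $k$-th harmonic number.

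**The Bound $2/3$ on Any Number of Cores.** For execution times in $\{1,2\}$, the guarantee of [8] extends to every $p$, with no error term.

#### Two Cores and Execution Times in $\{1,2\}$

**Equivalence with Exact Matching.** With unit rewards on two cores, [8] relates the length set $\{1\}$ to ordinary matching and $\{1,3\}$ to 3D-Matching. We show that the case between them, $\{1,2\}$, is equivalent to Exact Matching. In particular, with unit rewards it is not NP-hard unless NP = RP.

**Approximation Schemes.** An algorithm that outputs rounds cannot guarantee more than $2/3$. Without rounds, we obtain a deterministic PTAS and a randomized FPTAS for arbitrary rewards.

### 1.4 Organization of the Paper

Section 2 fixes notation. Section 3 determines the price of rounds: Section 3.1 gives the worst-case instances, Section 3.2 proves the matching guarantee, and Section 3.3 removes the error term for $\{1,2\}$. Section 4 treats two cores. Its first two subsections prove the equivalence with Exact Matching, and Section 4.3 gives the deterministic algorithms. Section 5 lists open questions.

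## 2 Preliminaries

**Transactions and schedules.** We use the model of [8]. Each of $n$ transactions $\tau$ has a positive integer execution time, or *length*, $\tau.t$ and a rational reward $\tau.reward\ge0$. Two transactions *conflict* if one writes a key that the other reads or writes. Otherwise they are *compatible*. Any compatibility graph can be realized by giving each conflicting pair a private key that both write.

▶ **Problem 1** (PBC). *Given the transactions and positive integers $p$ and $B$, schedule a subset of maximum total reward on $p$ cores within $[0,B]$, without preemption. Transactions that conflict or share a core must not overlap.*

We write $OPT$ for the optimum. The decision version, PBC-D, asks whether $OPT\ge K$.

Rounding all start times down preserves feasibility, because lengths are integers. We therefore divide time into unit *slots* $1,\dots,B$ and assume that $\tau$ occupies $\tau.t$ consecutive slots. If no slot holds more than $p$ transactions, cores can be assigned greedily in order of start time.

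**Rounds.** The next definition extends the non-overlap variant of [8] to all $p$ and all lengths.

▶ **Definition 2** (Price of rounds). *A* round *is a set of at most $p$ pairwise compatible transactions. Its length is the largest length of a member. A* non-overlap schedule *is a family of disjoint rounds, executed one after another. Let $OPT_{\rm non}$ be the best reward of such a schedule of total length at most $B$.*

*For a finite set $\Lambda$ of positive integers, $\pi_B(p,\Lambda)$ is the infimum of $OPT_{\rm non}/OPT$ over instances with $p$ cores, budget $B$, lengths in $\Lambda$ and $OPT>0$.*

If a transaction appears in several rounds, we can delete its extra occurrences without increasing the total length.

**The function $\Phi$.** For a set $A=\{h_1<\dots<h_m\}$ of positive integers, put $h_0=0$ and
$$\varphi(A)=\sum_{i=1}^m\frac{h_i-h_{i-1}}{h_i}=m-\sum_{i=1}^{m-1}\frac{h_i}{h_{i+1}}=\sum_{d=1}^{h_m}\frac1{\min\{h\in A:h\ge d\}}. \tag{1}$$
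Set $\varphi(\emptyset)=0$. Then $\Phi_p(\Lambda)$ is the maximum of $\varphi(A)$ over $A\subseteq\Lambda$ with $|A|\le p$. The last expression in (1) is monotone in $A$, so $\Phi_p(\Lambda)=\varphi(\Lambda)$ whenever $p\ge|\Lambda|$.

▶ **Lemma 3** (Gasoline lemma; see [2]). *A finite sequence of reals with sum zero has a cyclic shift whose prefix sums are all nonnegative.*

**Proof.** Start just after a position where the prefix sum is smallest. ◀

## 3 Arbitrary Cores and Execution Times

Throughout this section, $\Phi=\Phi_p(\Lambda)$ and $t_{\max}=\max\Lambda$.

### 3.1 Worst-Case Instances for Arbitrary $p$

We choose rewards so that no round earns more than its length.

▶ **Theorem 4.** *For all $p$, $\Lambda$ and $B\ge t_{\max}$, there is an instance in which each transaction accesses one key, $OPT_{\rm non}\le B$, and $OPT\ge\Phi B-t_{\max}$. If all lengths in $\Lambda$ divide $B$, then $OPT=\Phi B$.*

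**Proof.** Let $\{h_1<\dots<h_m\}$ attain $\Phi$. For each $i$, create $\lfloor B/h_i\rfloor$ transactions with length $h_i$ and reward $h_i-h_{i-1}$, all writing key $i$.

Since $m\le p$, each class can run on its own core. Hence
$$OPT=\sum_{i=1}^m\Big\lfloor\frac B{h_i}\Big\rfloor(h_i-h_{i-1})\ge\Phi B-h_m,$$
and $OPT=\Phi B$ when no rounding occurs.

A round contains at most one transaction of each class. A round of length $h_j$ therefore earns at most $\sum_{i\le j}(h_i-h_{i-1})=h_j$. Thus $OPT_{\rm non}\le B$. ◀

### 3.2 A Matching Guarantee for Arbitrary $p$

In the instances above, the same lengths run at every moment. In a general schedule the running lengths change from slot to slot, and transactions can be staggered in any way. We show that this makes no difference for long blocks.

▶ **Theorem 5.** *Every instance with $p$ cores and lengths in $\Lambda$ has a non-overlap schedule of length at most $B+3t_{\max}$ and reward at least $OPT/\Phi$. Consequently,*
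$$OPT_{\rm non}\ge\Big(1-\frac{4t_{\max}}B\Big)\frac{OPT}{\Phi}.$$

**Proof.** Fix an optimal schedule and discard the transactions that it does not use. We first build a random non-overlap schedule that meets the budget in expectation, and then enforce the budget.

**A fractional cover by rounds.** Let $A_s=\{h_1<\dots<h_m\}$ be the set of lengths running in slot $s$. Since $m\le p$, we have $\varphi(A_s)\le\Phi$.

For $h\in A_s$, the *cell* $(s,h)$ consists of the transactions that run in slot $s$ and have length at most $h$. It is a round of length $h$. Cells of different slots are regarded as distinct even if they have the same members. Give the cells the masses
$$\mu(s,h_i)=\frac1{h_i}-\frac1{h_{i+1}},\qquad\text{where }\frac1{h_{m+1}}:=0.$$
If $\tau$ runs in slot $s$, the masses of the cells of that slot containing $\tau$ telescope:
$$\sum_{h\in A_s,\ h\ge\tau.t}\mu(s,h)=\frac1{\tau.t}. \tag{2}$$
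As $\tau$ runs in $\tau.t$ slots, the cells containing it have total mass exactly 1. Moreover, by (1),
$$\sum_{h\in A_s}h\,\mu(s,h)=\varphi(A_s)\le\Phi. \tag{3}$$

We want to select each cell with probability $\mu/\Phi$ and never select two cells that share a transaction. This is possible because the function $\varphi$, which measures length in (3), also bounds the overlap with earlier cells.

▶ **Lemma 6.** *Fix a slot $s$. Among the cells of slots $1,\dots,s$, those that contain a transaction running in slot $s$ have total mass at most $\varphi(A_s)$.*

**Proof.** Consider the slot $s'=s-d+1$, where $d\ge1$. If no transaction runs in both $s'$ and $s$, this slot contributes nothing. Otherwise, let $\tau$ be a shortest such transaction.

A cell $(s',h)$ contains a transaction running in $s$ exactly when $h\ge\tau.t$. By (2), slot $s'$ contributes $1/\tau.t$. We have $\tau.t\in A_s$. We also have $\tau.t\ge d$, because $\tau$ occupies every slot from $s'$ to $s$. Hence $d\le\max A_s$, and the contribution is at most $1/\min\{h\in A_s:h\ge d\}$. Summing over $d$ gives at most $\varphi(A_s)$ by (1). ◀

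---

**Algorithm 1** Random rounds from a given schedule

1. Process the cells in order of their slots, breaking ties arbitrarily.
2. Assign to each cell $c$ a finite union of intervals $X_c\subseteq[0,\Phi)$ of measure $\mu(c)$. Choose it disjoint from $X_{c'}$ for every earlier cell $c'$ that shares a transaction with $c$.
3. Draw $\theta$ uniformly from $[0,\Phi)$.
4. **Output:** the cells $c$ with $\theta\in X_c$.

---

**Expected length and reward.** By Lemma 6, a cell $c$ and the earlier cells that meet it have total mass at most $\Phi$. Hence there is always room for $X_c$ in Step 2.

The output is a family of disjoint rounds, and it contains each cell $c$ with probability $\mu(c)/\Phi$. The cells containing a given transaction are selected on disjoint events. That transaction is therefore included with probability exactly $1/\Phi$. So the expected reward is $OPT/\Phi$, and by (3) the expected length is at most $B$.

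▶ **Lemma 7.** *Some non-overlap schedule has length at most $B+3t_{\max}$ and reward at least $OPT/\Phi$.*

**Proof.** We may assume that no output of Algorithm 1 has both length at most $B$ and reward at least $OPT/\Phi$.

Plot the finitely many outputs as points (length, reward). Their mean $(\bar C,OPT/\Phi)$ lies in their convex hull, and $\bar C\le B$. Take the point of the upper boundary of the hull at abscissa $\bar C$. It is a convex combination of two outputs $(C_1,W_1)$ and $(C_2,W_2)$ with $C_1\le\bar C\le C_2$. Our assumption gives $W_1<OPT/\Phi\le W_2$, and then $C_2>B$. Thus $\lambda=(W_2-W_1)/(C_2-C_1)$ is positive, and
$$W_1+\lambda(B-C_1)\ge OPT/\Phi. \tag{4}$$

Cells of the same slot intersect, so an output has at most one cell per slot. Let $c_i(s)\in[0,t_{\max}]$ be the length of the cell of output $i$ in slot $s$, or 0 if there is none. Let $w_i(s)$ be the total reward of the transactions of output $i$ whose first slot in the optimal schedule is $s$. For a set $J$ of slots, put
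$$C(J)=\sum_{s\in J}c_2(s)+\sum_{s\notin J}c_1(s),\qquad W(J)=\sum_{s\in J}w_2(s)+\sum_{s\notin J}w_1(s).$$

The numbers $w_2(s)-w_1(s)-\lambda(c_2(s)-c_1(s))$ sum to zero. Shift the slots cyclically as in Lemma 3, and let $J$ be the shortest prefix with $C(J)\ge B$. It exists because $C_2>B$. Then $C(J)\le B+t_{\max}$, and by (4),
$$W(J)\ge W_1+\lambda(C(J)-C_1)\ge OPT/\Phi.$$

Keep the cells of output 2 in $J$ and the cells of output 1 outside $J$. Since $J$ is a cyclic interval, there are at most two slots $s\ge2$ such that exactly one of $s-1$ and $s$ lies in $J$. For each of them, add the round of all transactions running in $s$. The total length is at most $B+3t_{\max}$.

Consider a transaction counted in $W(J)$. If all its slots are in $J$, or all are outside $J$, it belongs to a cell that we kept. Otherwise it belongs to an added round. No transaction is counted twice in $W(J)$. After deleting repeated occurrences, the reward is therefore at least $W(J)$. ◀

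**Returning to budget $B$.** If the schedule of Lemma 7 is longer than $B$, sort its rounds by decreasing reward per unit of length and keep the longest prefix that fits. This prefix has length more than $B-t_{\max}$. Its share of the reward is at least
$$\frac{B-t_{\max}}{B+3t_{\max}}\ge1-\frac{4t_{\max}}B.$$
This completes the proof of Theorem 5. ◀

Theorems 4 and 5 together determine the price of rounds for long blocks.

▶ **Corollary 8.** *For all $p$, all finite $\Lambda$ and all $B>t_{\max}$,*
$$\frac{1-4t_{\max}/B}{\Phi_p(\Lambda)}\le\pi_B(p,\Lambda)\le\frac1{\Phi_p(\Lambda)-t_{\max}/B}.$$
*In particular, $\lim_{B\to\infty}\pi_B(p,\Lambda)=1/\Phi_p(\Lambda)$.*

Suppose that $p\ge2$ and that only the ratio $\Delta=\max\Lambda/\min\Lambda$ is known. Repeating a length does not change the middle expression in (1), so we may write it with exactly $p-1$ ratios. Their product is at least $1/\Delta$. The inequality of arithmetic and geometric means gives
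$$\Phi_p(\Lambda)\le p-(p-1)\Delta^{-1/(p-1)}\le\min\{p,\ 1+\ln\Delta\}.$$
The first inequality is an equality when $\Lambda$ is a geometric progression with $p$ terms.

▶ **Remark 9.** The error term in Theorem 5 cannot be dropped in general. Let $p=2$ and $B=2t+1$. Take four unit-reward transactions whose compatibility graph is a path $a,b,c,d$, with lengths $t,t+1,t+1,t$. All four fit if one core runs $a,c$ and the other runs $b,d$.

A non-overlap schedule containing all four either uses the rounds $\{a,b\}$ and $\{c,d\}$, or uses at least three rounds. Both options exceed $B$. The ratio is thus at most $3/4$, whereas $1/\Phi=(t+1)/(t+2)$ tends to 1.

### 3.3 A Tight $2/3$ Bound for Arbitrary $p$, $\tau.t\in\{1,2\}$

▶ **Theorem 10.** *For all $p$ and $B$, we have $\pi_B(p,\{1,2\})\ge2/3$. Equality holds when $p\ge2$ and $B$ is even.*

**Proof.** Fix an optimal schedule. Let $F_s$ be the round of all transactions running in slot $s$, and let $U_s\subseteq F_s$ consist of those of length 1. These rounds have lengths at most 2 and 1, respectively. For $B=1$, the schedule is already a round.

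Otherwise, we give three families of rounds, each of total length at most $B$, such that every scheduled transaction appears in at least two. The best family then earns at least $\frac23OPT$.

**Case 1: $B$ is even.** Take
$$\{U_s:1\le s\le B\},\qquad\{F_s:s\text{ even}\},\qquad\{F_s:s\text{ odd}\}.$$
A transaction of length 1 appears in the first family and in one other. A transaction of length 2 appears in the last two.

**Case 2: $B\ge3$ is odd.** Take
$$\{F_2\}\cup\{U_s:s\ge3\},\qquad\{U_1\}\cup\{F_s:s\text{ even}\},\qquad\{U_1\}\cup\{F_s:s\ge3\text{ odd}\}.$$
Transactions that avoid slot 1 are covered as in Case 1. Those in $U_1$ appear in the last two families. Those occupying slots 1 and 2 appear in the first two.

Equality follows from Theorem 4, since $\Phi_p(\{1,2\})=3/2$ for $p\ge2$. ◀

## 4 Two Cores and Execution Times in $\{1,2\}$

By Theorem 10, improving on the ratio $2/3$ requires schedules that are not made of rounds. In this section $p=2$, and a transaction is *short* or *long* according to whether its length is 1 or 2.

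In *Exact Matching*, we are given a graph with red and blue edges and an integer $k\ge0$. The question is whether some perfect matching has exactly $k$ red edges. Mulmuley, Vazirani and Vazirani [9] showed that this problem is in RP. In *Maximum-Weight Exact Matching*, the edges also have nonnegative integer weights written in binary, and we seek a heaviest such matching, if one exists. We allow parallel edges, which can be removed by subdividing them twice.

### 4.1 Reduction from Exact Matching

▶ **Theorem 11.** *Exact Matching reduces in polynomial time to PBC-D with $p=2$, lengths in $\{1,2\}$ and unit rewards.*

**Proof.** Let the given graph have $2\nu$ vertices. (If the number is odd, the answer is no.) We construct the following instance.

1. **Transactions.** Create a short transaction $\tau_v$ for every vertex $v$, and a long transaction $\tau_e$ for every red edge $e$.
2. **Conflicts.** Make $\tau_u$ and $\tau_v$ compatible when $uv$ is a blue edge. Make $\tau_e$ and $\tau_v$ compatible when $v$ is an endpoint of $e$. All other pairs conflict.
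3. **Parameters.** Set $B=\nu+k$ and $K=2\nu+k$.

**(⇒) From a matching to a schedule.** Take a perfect matching with $k$ red edges. For each blue edge $uv$ in it, run $\tau_u$ and $\tau_v$ together in one slot. For each red edge $e=uv$ in it, run $\tau_e$ on one core while the other runs $\tau_u$ and then $\tau_v$. This schedules $K$ transactions in $(\nu-k)+2k=B$ slots.

**(⇐) From a schedule to a matching.** A schedule with $a$ long and $b$ short transactions satisfies $2a+b\le2B$ and $b\le2\nu$. Adding these inequalities gives $a+b\le K$. If equality holds, then $b=2\nu$, $a=k$, and neither core is ever idle.

Each scheduled $\tau_e$ must then run beside its two endpoints, one in each slot. Each remaining slot holds the endpoints of a blue edge. Every vertex appears exactly once, so these edges form a perfect matching with $k$ red edges. ◀

### 4.2 Reduction to Exact Matching

We now describe all two-core schedules by matchings. A short transaction has one *piece*. A long transaction $\tau$ has two pieces $\tau^0$ and $\tau^1$, which stand for its halves in an even and an odd slot. Let $V$ be the set of pieces, so $|V|\le2n$. We define two kinds of *links*, each consisting of one or two pieces.

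- A *work link* is a single piece, or a pair of pieces of two distinct compatible transactions. If both transactions are long, the two pieces must have the same superscript. A work link has cost 1 and loss 0.
- The *skip link* of $\tau$ consists of all pieces of $\tau$. It has cost 0 and loss $\tau.reward$.

A short transaction thus has two distinct one-piece links. A *plan* is a set of links that partitions $V$. Cost and loss are additive over links.

▶ **Lemma 12.** *(a) A schedule of makespan at most $B$ that omits transactions of total reward $\ell$ yields a plan with cost at most $B$ and loss $\ell$.*

*(b) A set of links that covers $V$, with cost $c$ and loss $\ell$, yields in polynomial time a schedule of makespan at most $c$ that omits reward $\ell$.*

**Proof.** (a) Use the skip links of the omitted transactions and one work link for each nonempty slot. A long transaction contributes the piece whose superscript is the parity of the slot.

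(b) Remove from the work links all pieces of skipped transactions and all repeated occurrences of pieces. Discard links that become empty. A nonempty subset of a work link is a work link, so we obtain a plan.

Form a multigraph whose nodes are the work links of the plan. For each long transaction that is not skipped, join the two links holding its pieces. Degrees are at most 2, so the components are paths and cycles.

For a path, give its links consecutive slots. Every long transaction on the path then occupies two consecutive slots.

On a cycle, each link holds two pieces of long transactions with the same superscript, and adjacent links have opposite superscripts. The cycle therefore has an even number $2q$ of links. Its $q$ links with superscript 0 split its transactions into compatible pairs. Run each pair together for two slots.

In both cases, the number of slots used equals the number of links. ◀

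**Plans as perfect matchings.** Build a graph $H$ on $V$ and a disjoint copy $V'$. A two-piece link is an edge within $V$. A one-piece link $\{x\}$ is an edge from $x$ to its copy $x'$. Add a complete graph on $V'$ whose edges have zero cost and loss.

The links in a perfect matching of $H$ form a plan. Conversely, a plan leaves an even number of vertices of $V'$ uncovered, namely the copies of the pieces in its two-piece links. It therefore extends to a perfect matching with the same cost and loss.

▶ **Theorem 13.** *For $p=2$, lengths in $\{1,2\}$ and integer rewards written in unary, PBC is solvable in polynomial time with an oracle for Exact Matching. Hence it is solvable in randomized polynomial time, and its decision version is in RP.*

**Proof.** Give each edge of $H$ the weight $\omega=\text{cost}+(2n+1)\cdot\text{loss}$. A plan has cost at most $2n$, so its weight determines both its cost and its loss.

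Replace each edge of weight $\omega$ by a path with $2\omega+1$ edges. Color $\omega$ of its odd-numbered edges red and all its other edges blue. On each such path, a perfect matching uses either all odd-numbered edges or all even-numbered edges. These choices correspond to using and not using the original edge. Thus the number of red edges equals the weight of the corresponding plan.

There are polynomially many pairs (cost, loss), and we query each of them. By Lemma 12, a plan of minimum loss among those of cost at most $B$ gives an optimal schedule. To find the matching itself, delete edges one at a time as long as the answer remains yes.

The randomized claims follow from [9], with repetition to reduce the error. For the decision version, the answer is a disjunction of queries, so the error is one-sided. ◀

▶ **Corollary 14.** *For $p=2$ and lengths in $\{1,2\}$, PBC with arbitrary rewards has a randomized FPTAS. Moreover, the following are equivalent:*

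1. *Exact Matching is in P.*
2. *This case of PBC has a deterministic FPTAS.*
3. *This case of PBC-D, with unit rewards, is in P.*

**Proof.** Discard transactions longer than $B$, and let $r\le OPT$ be the largest remaining reward. We may assume $r>0$. Round each reward down to a multiple of $\epsilon r/n$. This loses at most $\epsilon\,OPT$, and in these units the rewards are integers of size at most $n/\epsilon$. Theorem 13 now gives the randomized FPTAS and the implication (1) ⇒ (2).

With unit rewards, an FPTAS with $\epsilon=1/(n+1)$ is exact, so (2) ⇒ (3). Theorem 11 gives (3) ⇒ (1). ◀

▶ **Theorem 15.** *For $p=2$, lengths in $\{1,2\}$ and rewards written in binary, PBC is equivalent to Maximum-Weight Exact Matching under polynomial-time Turing reductions.*

**Proof.** Given a PBC instance, scale the rewards to integers and let $r$ be the largest. Color the work links of $H$ red and its other edges blue. Give each edge the weight $r-\text{loss}$. All perfect matchings have $|V|$ edges, so maximizing weight minimizes loss. Try every $k\le\min\{B,2n\}$ and apply Lemma 12.

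Conversely, take a weighted instance on $2\nu$ vertices. Recolor each blue edge red, keeping its weight. Replace each originally red edge of weight $\omega$ by a path colored red, blue, red, with weights $\omega,0,0$. Perfect matchings with $k$ red edges now correspond to perfect matchings with $\nu+k$ red edges and the same weight. Only red edges carry weight.

Apply the construction of Theorem 11 to the new instance. Let $M$ exceed the sum of all weights. Give reward $M$ to each short transaction and $M+\omega(e)$ to each $\tau_e$. No schedule has more than $K$ transactions, and a schedule with $K$ transactions earns more than any with fewer. Schedules with $K$ transactions correspond to the required matchings, and each earns $KM$ plus the weight of its matching. ◀

### 4.3 Deterministic $(1-\epsilon)$-Approximation

One extra slot removes the need for Exact Matching. We put a price $\lambda$ on time and define the *value* of a link or a set of links as $\text{loss}+\lambda\cdot\text{cost}$. A plan of minimum value can be found by one minimum-weight perfect matching computation in $H$ [3].

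For two plans $P_1$ and $P_2$, each piece lies either in no link of $P_1\triangle P_2$, or in exactly two, one from each plan. These links therefore split into alternating paths and cycles, in which consecutive links share a piece. We call these the *components*. Exchanging the links of any set of components turns $P_1$ into another plan.

---

**Algorithm 2** Optimal reward with one extra slot ($p=2$, lengths in $\{1,2\}$)

1. If $|V|\le B$, run all transactions on one core and stop.
2. Let $P_1$ consist of all skip links, and $P_2$ of all one-piece work links.
3. Choose $\lambda$ so that $P_1$ and $P_2$ have equal value, and compute a plan $P$ of minimum value. If its value is smaller than theirs:
   - set $P_1\leftarrow P$ if $\text{cost}(P)\le B$, and $P_2\leftarrow P$ otherwise;
   - repeat Step 3.
4. Transform $P_1$ into $P_2$ one component at a time. Redefine $P_1,P_2$ as two consecutive plans of this sequence with $\text{cost}(P_1)\le B<\text{cost}(P_2)$.
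5. List the links of the component $P_1\triangle P_2$ in their order along it. Label links of $P_1$ with their value, and links of $P_2$ with minus their value. Shift the list cyclically as in Lemma 3.
6. Let $J$ be the shortest prefix, possibly empty, such that $\text{cost}(P_1\triangle J)=B$. Add to $P_1\triangle J$ a one-piece work link for each uncovered piece.
7. **Output:** the schedule given by Lemma 12(b).

---

▶ **Theorem 16.** *For $p=2$, lengths in $\{1,2\}$ and arbitrary rewards, Algorithm 2 runs in deterministic polynomial time. It returns a schedule of makespan at most $B+1$ whose reward is at least the optimum for budget $B$.*

**Proof.** The claim is clear if the algorithm stops in Step 1, so assume $|V|>B$.

**Running time.** Plot all plans as points (cost, loss). The initial $P_1$ is the only plan of cost 0. The initial $P_2$ has the largest possible cost and loss 0. Both lie on the lower convex hull, which is therefore non-increasing. Every plan found in Step 3 lies on this hull as well, so $\lambda\ge0$ throughout.

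A point strictly below the line through two points of the lower hull has cost strictly between theirs. Thus each repetition of Step 3 decreases the integer $\text{cost}(P_2)-\text{cost}(P_1)$, and there are at most $2n$ repetitions. The other steps take polynomial time.

**Reward.** Let $z$ be the minimum value for the final $\lambda$. Since $\lambda\ge0$, every plan of cost at most $B$ has loss at least $z-\lambda B$. By Lemma 12(a), an optimal schedule omits at least this much reward.

After Step 3, both plans have value $z$. Exchanging a component changes their values by opposite amounts, and neither value can decrease. Hence each exchange preserves the value. The plans chosen in Step 4 therefore have value $z$, and the labels in Step 5 sum to zero.

Exchanging one link changes the cost by at most 1, so the prefix $J$ exists. Its labels have a nonnegative sum, so $P_1\triangle J$ has value at most $z$. Its cost is $B$, and hence its loss is at most $z-\lambda B$. Adding work links does not change the loss.

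**Makespan.** It remains to show that $P_1\triangle J$ leaves at most one piece uncovered. This is clear if $J$ is empty. Otherwise, the last link of $J$ raised the cost, so it belongs to $P_2$.

A piece is uncovered only if its link in $P_1$ lies in $J$ and its link in $P_2$ does not. These two links are neighbors in the cyclic list. Every link of $P_1$ in $J$ has its successor in $J$. It also has its predecessor in $J$, unless it is the first link. So the only piece that can be uncovered is one shared by the first link of $J$ and its predecessor.

Step 6 thus adds at most one link, and Lemma 12(b) gives makespan at most $B+1$. ◀

▶ **Corollary 17.** *For $p=2$ and lengths in $\{1,2\}$, PBC has a deterministic polynomial-time $\big(1-\frac2{B+1}\big)$-approximation, and hence a deterministic PTAS.*

**Proof.** Let the schedule of Theorem 16 have reward $W\ge OPT$. Each transaction occupies at most two of the $B+1$ slots. In some slot, the running transactions therefore have total reward at most $2W/(B+1)$. Delete them, and move all later transactions one slot earlier. The result is feasible for budget $B$.

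If $B+1\ge2/\epsilon$, this is a $(1-\epsilon)$-approximation. Otherwise, enumerate the at most $(n+1)^{2B}$ ways to fill the slots of the two cores, and return the best feasible one. ◀

## 5 Conclusions and Future Work

For long blocks, the worst-case loss from synchronizing cores is determined by one choice of at most $p$ execution times. It already occurs when each transaction writes a single key and each core runs transactions of a single length. Staggered schedules and complicated conflict graphs do not increase it. On two cores with lengths in $\{1,2\}$, the loss is a third of the reward, and all but an arbitrarily small part of it can be recovered in polynomial time.

**Future work.** First, our formula is exact in the limit of long blocks, and Remark 9 shows that short blocks can be worse. It would be useful to know which length sets need no error term. Sets in which each length divides the next are natural candidates.

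Second, the instances of Theorem 4 use rewards that are not proportional to length. The price of rounds when all transactions pay the same tip remains to be determined.

Finally, Section 4 relies on the parity of slots, and its method does not extend to lengths $\{1,3\}$. We do not determine the best approximation ratio for that case.
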